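# Counting the Solutions of AND-OR Systems of Monotone Inequalities: The Evaluation Polynomial Gives the Exponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the complexity of computing the exact reliability of a monotone system, and in particular the number of its solutions, in terms of the number $k$ of its minimal solutions. For a monotone $\vee,\wedge$-formula $\phi$ of polymatroid inequalities $f_i(x)\ge t_i$ over a finite integer box, we give a deterministic algorithm running in time $k^{O(\log T)}$ times a polynomial in the input size. Here $T=P_\phi(t_1,\dots,t_m)$, and $P_\phi$ is the evaluation polynomial of Boros, Elbassioni, Gurvich and Khachiyan.

Our main result is that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor for read-once formulae of every shape. The lower bound holds along every efficiently constructible, regularly growing sequence of formulae and right-hand sides with $t_i\ge(\log k)^{C}$ and $T\le k$, where $C$ is an absolute constant. It persists when all minimal feasible and all maximal infeasible vectors are supplied with the input. In particular, under ETH, computing the reliability of a binary monotone system from its $N$ minimal path sets and minimal cut sets has complexity $N^{\Theta(\log N)}$, which is strictly higher than that of generating these sets.

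## 1 Introduction

Let $\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}$ be a finite box, with $c$ given in binary, and let

$$f_i(x)\ge t_i,\qquad i=1,\dots,m, \tag{1}$$

be inequalities whose left-hand sides are non-decreasing on $\mathcal C$. A monotone $\vee,\wedge$-formula $\phi$ with these inequalities as atoms defines a system $\Sigma_\phi$. Write $\mathcal F$ for the set of its minimal feasible vectors and $\mathcal I(\mathcal F)$ for the set of its maximal infeasible vectors. To avoid degenerate bounds, put
$$k=\max\{2,|\mathcal F|\},\qquad k^*=\max\{2,|\mathcal I(\mathcal F)|\}.$$
Throughout, $\log$ is the binary logarithm.

The generation of $\mathcal F$ was studied by Lawler, Lenstra and Rinnooy Kan [15] for conjunctions and disjunctions of linear inequalities, and by Boros, Elbassioni, Gurvich and Khachiyan [3] for general formulae. The latter paper introduced the *evaluation polynomial* $P_\phi$, obtained by reading $\wedge$ as $+$ and $\vee$ as $\times$. It proved that $\mathcal F$ can be generated in incremental quasi-polynomial time for linear and transversal inequalities, and for polymatroid inequalities with small right-hand sides, provided that $P_\phi$ has bounded degree.

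One of the applications in [3] is to reliability theory. There $\mathcal F$ is the family of minimal path sets, and the complements of the members of $\mathcal I(\mathcal F)$ are the minimal cut sets. These families are usually generated as a first step towards another problem:

**(R)** Given independent random coordinates $x_1,\dots,x_n$, compute the probability that $x$ is feasible.

This probability is the *reliability* of the system. We assume that the numbers $\Pr[x_j\ge s]$ are rational and computable in polynomial time. For the uniform distribution, (R) asks for the number of solutions.

With only $\mathcal F$ given, problem (R) is #P-hard [16]. Provan and Ball [17] solved it for two-terminal networks in time polynomial in the number of cuts, and disjoint products can be computed efficiently for matroids and threshold systems [1]. For a general binary system with both lists given, of total size $N$, a construction of Ehrenfeucht and Haussler [6] yields a decision tree of size $2^{O(\log n\log^2N)}$; see [13]. Decision trees may need size $N^{\Omega(\log N)}$ [13, 7], but this restricts only algorithms that branch on variables. We know of no earlier superpolynomial lower bound for general algorithms when both lists are given.

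We show that the evaluation polynomial governs the complexity of (R). Recall that a function $f:\mathcal C\to\mathbb Z_+$ is *polymatroid* if it is non-decreasing, $f(0)=0$, and $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. On vectors, $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. We assume that all functions can be evaluated in polynomial time, and we denote the input size by $S$.

**Theorem 1** *Let the functions in (1) be polymatroid, let $t_1,\dots,t_m\in\mathbb Z_+$, and put $T=\max\{2,P_\phi(t_1,\dots,t_m)\}$. Then (R) can be solved deterministically in time*
$$\mathrm{poly}(S,k,T)\cdot k^{2\ln T}.$$
*The family $\mathcal F$ need not be given.*

For $m$ inequalities with right-hand side $t\ge2$, the exponent is $O(\log m+\log t)$ for their conjunction and $O(m\log t)$ for their disjunction. Our main result shows that, under ETH, this difference is inherent, and that the same is true for every nesting of the two operations.

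Very simple atoms suffice. A *coverage inequality of size $t$* over $\{0,1\}^n$ is given by $t$ subsets of $[n]$, where repeated and empty sets are allowed. It reads $f(x)\ge t$, where $f(x)$ is the number of these sets that meet the support of $x$. The function $f$ is polymatroid, and the inequality is equivalent to a monotone CNF with $t$ clauses.

A *shape* is a read-once formula $\phi$, that is, one in which each atom occurs once, together with right-hand sides $t_1,\dots,t_m$. The atoms may share the variables $x_j$ freely. Consider a sequence of shapes indexed by an integer $K$, which will bound $\log k$, and let $T_K$ be the value of $P_\phi(t_1,\dots,t_m)$ for the $K$th shape. Call the sequence *$C$-admissible* if, for all sufficiently large $K$:

- (a) all right-hand sides of the $K$th shape are at least $K^C$;
- (b) $T_K\le 2^K$ and $T_{K+1}\le T_K^2$;
- (c) the $K$th shape can be computed in time $2^{O(K)}$.

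**Theorem 2** *Assume ETH. There are absolute constants $\varepsilon,C>0$ with the following property. Fix any $C$-admissible sequence of shapes and any rational $p\in(0,1)$. Then no deterministic algorithm solves (R), with $\Pr[x_j=1]=p$ for all $j$, in time*
$$O\big(2^{\varepsilon K\log T_K}\big)$$
*for all large $K$ and all systems of coverage inequalities that have the $K$th shape and satisfy $n\le K^3$, $k\le 2^K$ and $k^*\le T_K$. This holds even if $K$, $\mathcal F$ and $\mathcal I(\mathcal F)$ are part of the input.*

Some condition like (a) is needed for coverage inequalities. If $\sum_it_i\le K$, then inclusion-exclusion over the clauses solves (R) in time $2^{O(K)}$.

The same methods settle (R) for arbitrary monotone systems.

**Theorem 3** *(i) For any monotone system over $\mathcal C$ with a polynomial-time feasibility test, (R) can be solved deterministically in time $\mathrm{poly}(S,k,k^*)\cdot k^{2\ln k^*}$. In particular, it can be solved in time $\mathrm{poly}(S)\,N^{O(\log N)}$, where $N=k+k^*$.*

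*(ii) Assume ETH. There is an $\varepsilon'>0$ such that, for every fixed rational $p\in(0,1)$, no deterministic algorithm computes the reliability at $p$ of a binary monotone system from the lists $\mathcal F$ and $\mathcal I(\mathcal F)$ in time $\mathrm{poly}(n,N)\cdot N^{\varepsilon'\log N}$.*

It is instructive to compare this with generation. In the binary case both lists can be produced by *joint generation* [2, 11], which solves a sequence of dualization problems. Elbassioni, Gajjala and Ray [8] recently improved the algorithm of Fredman and Khachiyan [9] for dualization to time $N^{O(\sqrt{\log N/\log\log N})}$. This matches the ETH lower bound of Kobayashi, Kurita and Wasa [14]. Their lower bound concerns testing whether the lists are complete, whereas in Theorem 3(ii) the lists are known to be complete. Thus, under ETH, computing the reliability from the two lists is strictly harder than generating them.

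## 2 Our approach and further results

The upper bounds come from a partition of $\mathcal C$ into boxes, each of which is entirely feasible or entirely infeasible. The probability of a box is a product of $n$ numbers, so such a partition solves (R).

Let $\mathbf e^j$ be the $j$th unit vector. Call $g:\mathcal C\to\mathbb Z_+$ a *deficit function* if it is non-increasing and

$$\sum_{j=1}^n\big[g(x)-g(x\vee a_j\mathbf e^j)\big]\ \ge\ g(x)\qquad\text{for all }x,a\in\mathcal C\text{ with }g(a)=0. \tag{2}$$

Inequality (2) is the one behind Wolsey's analysis of greedy submodular covering [19]. Deficit functions are closed under sums and products, and this is how the evaluation polynomial enters.

**Proposition 1** *Let $g$ be a deficit function computable in polynomial time, and let $\mathcal X$ be a list of zeros of $g$. Put $\kappa=\max\{1,|\mathcal X|\}$ and $\tau=\max\{1,g(0)\}$. In deterministic time $\mathrm{poly}(S,\kappa,\tau)\,\kappa^{2\ln\tau}$ one can find either*

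*(i) a zero of $g$ that lies above no member of $\mathcal X$, or*

*(ii) a partition of $\mathcal C$ into at most $1+(\kappa\tau)^2\kappa^{2\ln\tau}$ boxes $[u,v]$, for each of which either $g(v)>0$ or $u$ lies above a member of $\mathcal X$.*

As in [6, 9], the partition is built by repeated splitting, and a volume argument supplies a good split. We measure volume by a product distribution derived from $\mathcal X$, in place of the uniform distribution. Theorems 1 and 3(i) follow by applying Proposition 1 with a growing list $\mathcal X$.

Theorem 3(i) also covers inequalities with arbitrarily large weights. A *transversal* function has the form $f(x)=\sum\{w(h)\mid h\in\mathcal H,\ h\not\ge x\}$, where $\mathcal H\subseteq\mathcal C$ and $w\ge0$. Suppose that every function in (1) is transversal or is linear with non-negative coefficients. Then [3, Theorem 7] gives
$$|\mathcal I(\mathcal F)|\le P_\phi(q_1k,\dots,q_mk),$$
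where $q_i=n$ for a linear inequality and $q_i=|\mathcal H|$ for a transversal one. If $P_\phi$ has degree $d$, induction on $\phi$ bounds the right-hand side by $(S^2k)^d$. We obtain the following.

**Corollary 1** *For systems of monotone linear and transversal inequalities with arbitrary non-negative rational weights, (R) can be solved in time $k^{O(d\log(Sk))}$, where $d$ is the degree of $P_\phi$.* □

We do not claim that this exponent is optimal when the number of inequalities is small.

The lower bound has three ingredients.

1. A read-once formula with $s^2$ leaves can have a DNF and a CNF that are both of size $2^{O(s)}$. Such formulae were used in [10, 13, 7] to bound frequencies of variables and sizes of decision trees.
2. The multilinear polynomial of a read-once formula has leading coefficient $\pm1$. If we place *dependent* events at the leaves, interpolation therefore recovers the probability that all of them occur. A system with only $2^{O(s)}$ minimal feasible and maximal infeasible vectors can thus encode a counting problem with $s^2$ constraints.
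3. Every shape is universal in the following sense, so the construction can be transferred to it.

**Proposition 2** *Let $r\ge2$ be an integer, and let $(\phi,t_1,\dots,t_m)$ be a shape with $t_i\ge r^6$ for all $i$. Put $T=P_\phi(t_1,\dots,t_m)$ and $D=\lceil \log T/(2\log r)\rceil$. For any monotone CNFs $E_1,\dots,E_D$ with $r$ clauses each, one can construct in time $\mathrm{poly}(n,T)$ monotone CNFs $G_1,\dots,G_m$, where $G_i$ has exactly $t_i$ clauses, such that*
$$\phi(G_1,\dots,G_m)\equiv E_1\vee\dots\vee E_D.$$

Section 3 proves the two propositions and the three theorems. Section 4 gives applications.

## 3 Main lemmas

### Deficit functions

**Lemma 1** *The following are deficit functions:*

*(i) $g=\max\{0,t-f\}$, for a polymatroid function $f$ and $t\in\mathbb Z_+$;*

*(ii) $g(x)=|\{y\in\mathcal Y\mid x\le y\}|$, for any $\mathcal Y\subseteq\mathcal C$;*

*(iii) the sum and the product of two deficit functions.*

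**Proof.** All these functions are non-increasing, so all summands in (2) are non-negative. Fix $x$ and a zero $a$ of $g$. We may assume that $g(x)>0$.

(i) If $f(x\vee a_j\mathbf e^j)\ge t$ for some $j$, then the $j$th summand alone equals $g(x)$. Otherwise the $j$th summand equals $f(x\vee a_j\mathbf e^j)-f(x)$ for every $j$. Put $x^0=x$ and $x^j=x^{j-1}\vee a_j\mathbf e^j$. The vectors $x^{j-1}$ and $x\vee a_j\mathbf e^j$ have join $x^j$ and meet $x$. By submodularity, the $j$th summand is at least $f(x^j)-f(x^{j-1})$. Hence the sum is at least $f(x\vee a)-f(x)\ge t-f(x)$.

(ii) Let $y\in\mathcal Y$ satisfy $x\le y$. Since $g(a)=0$, we have $a_j>y_j$ for some $j$. Thus $y$ contributes $1$ to the $j$th summand.

(iii) A zero of $g_1+g_2$ is a zero of both functions, so we can add their inequalities (2). A zero $a$ of $g_1g_2$ is a zero of one factor, say $g_1$. Since $g_2$ is non-increasing, the $j$th summand for $g_1g_2$ is at least $g_2(x)[g_1(x)-g_1(x\vee a_j\mathbf e^j)]$. Summing over $j$ gives (2). □

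Parts (i) and (iii) are a variant of the aggregation lemma [3, Lemma 2].

### Splitting a box

Let $g,\mathcal X,\kappa,\tau$ be as in Proposition 1, and put
$$\alpha=\lfloor\ln 2\tau\rfloor+1,\qquad \beta=\lfloor\ln2\kappa\rfloor+1.$$
For a box $B=[u,v]\subseteq\mathcal C$ define
$$\mathcal X_B=\{a\in\mathcal X\mid a\le v\},\qquad W(B)=|\mathcal X_B|^{\alpha}\,g(u)^{\beta}.$$

A *cut* of $B$ is a pair $(a,j)$ with $a\in\mathcal X_B$ and $a_j>u_j$. It divides $B$ into the non-empty boxes $B^-=\{x\in B\mid x_j<a_j\}$ and $B^+=\{x\in B\mid x_j\ge a_j\}$. The cut is *good* if $W(B^-)+W(B^+)<W(B)$.

**Lemma 2** *Suppose that $W(B)>0$ and that $B$ has no good cut. Then a zero of $g$ that lies above no member of $\mathcal X$ can be found in time polynomial in $S$, $\kappa$ and $\tau$.*

**Proof.** For each cut $(a,j)$ put
$$\mu_{aj}=\frac{|\{a'\in\mathcal X_B\mid a'_j\ge a_j\}|}{|\mathcal X_B|},\qquad \delta_{aj}=1-\frac{g(u\vee a_j\mathbf e^j)}{g(u)} .$$
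Then $W(B^-)=(1-\mu_{aj})^\alpha W(B)$ and $W(B^+)=(1-\delta_{aj})^\beta W(B)$. As no cut is good,
$$1-(1-\mu_{aj})^\alpha\le(1-\delta_{aj})^\beta\qquad\text{for every cut }(a,j). \tag{3}$$

We use a pessimistic estimator in the sense of Raghavan [18]. For an integer $q\ge0$ and $x\in B$, put $\pi_q(a,j)=1-(1-\mu_{aj}/n)^q$ and
$$U_q(x)=\Big(1-\frac1n\Big)^q g(x)+\sum_{a\in\mathcal X_B}\ \prod_{j:\,a_j>x_j}\pi_q(a,j).$$
Here $0^0=1$, and an empty product equals $1$.

We first show that $U_{n\alpha}(u)<1$. Bernoulli's inequality gives $(1-\mu_{aj}/n)^n\ge1-\mu_{aj}$. Together with (3), this yields $\pi_{n\alpha}(a,j)\le(1-\delta_{aj})^\beta\le e^{-\beta\delta_{aj}}$. By (2), we have $\sum_{j:\,a_j>u_j}\delta_{aj}\ge1$ for every $a\in\mathcal X_B$. Therefore
$$U_{n\alpha}(u)\le\tau e^{-\alpha}+\kappa e^{-\beta}<1. \tag{4}$$

Next let $q\ge1$ and $x\in B$. Choose $(a',i)\in\mathcal X_B\times[n]$ uniformly at random, and put $x'=x\vee a'_i\mathbf e^i$. Then $x'\in B$, and we claim that
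$$\mathbb E\,U_{q-1}(x')\le U_q(x). \tag{5}$$
By (2), $\mathbb E\,g(x')\le(1-1/n)g(x)$, which accounts for the first term of $U_q$. For the other terms, fix $a\in\mathcal X_B$, let $A=\{j\mid a_j>x_j\}$, and abbreviate $\pi_{q-1}(a,j)$ to $\pi_j$. The step from $x$ to $x'$ removes at most one index from $A$, and it removes $j$ with probability $\mu_{aj}/n$. So the expected value of the product belonging to $a$ is
$$\prod_{j\in A}\pi_j+\sum_{j\in A}\frac{\mu_{aj}}n(1-\pi_j)\prod_{j'\in A\setminus\{j\}}\pi_{j'}\ \le\ \prod_{j\in A}\Big(\pi_j+\frac{\mu_{aj}}n(1-\pi_j)\Big)=\prod_{j\in A}\pi_q(a,j).$$
This proves (5).

Now start at $x=u$. For $q=n\alpha,\dots,1$, try all pairs $(a',i)$ and move to a point $x'$ minimizing $U_{q-1}$. All numbers involved are rationals of polynomial length. By (4) and (5), the final point $x$ satisfies
$$g(x)+|\{a\in\mathcal X_B\mid a\le x\}|=U_0(x)<1 .$$
Both terms on the left are non-negative integers, so both vanish. Since $x\le v$, no member of $\mathcal X\setminus\mathcal X_B$ lies below $x$ either. □

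**Proof of Proposition 1.** Starting with $\mathcal C$, process a box $B=[u,v]$ by the first rule that applies.

1. If $g(v)>0$, or if $u$ lies above a member of $\mathcal X$, put $B$ into the partition.
2. If $\mathcal X_B=\emptyset$, stop and return $v$. If $g(u)=0$, stop and return $u$.
3. If $B$ has a good cut, process $B^-$ and $B^+$.
4. Stop and return the vector given by Lemma 2.

In rules 3 and 4 we have $W(B)>0$. Any returned vector satisfies (i). If no vector is returned, the boxes collected in rule 1 form a partition of the kind required in (ii).

The function $W$ is integer-valued, so a good cut satisfies $1+W(B^-)+W(B^+)\le W(B)$. By induction, at most $W(B)$ cuts are made inside $B$. Finally,
$$\ln W(\mathcal C)\le(1+\ln2\tau)\ln\kappa+(1+\ln2\kappa)\ln\tau\le2\ln\kappa\ln\tau+2\ln(\kappa\tau)$$
whenever $W(\mathcal C)>0$. This gives both the size bound and the time bound. □

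**Proof of Theorem 1.** Put $g_i=\max\{0,t_i-f_i\}$ and $g=P_\phi(g_1,\dots,g_m)$. This function can be evaluated along the formula $\phi$. By Lemma 1 it is a deficit function. Its zeros are exactly the feasible vectors of $\Sigma_\phi$, and $g(0)\le T$.

Apply Proposition 1, initially with $\mathcal X=\emptyset$. If a vector is returned, decrease its coordinates one at a time by binary search until it is minimal feasible. The result belongs to $\mathcal F\setminus\mathcal X$. Add it to $\mathcal X$ and start again. After at most $k+1$ calls we obtain a partition into feasible and infeasible boxes, and we add up the probabilities of the feasible ones. □

**Proof of Theorem 3(i).** We follow the scheme of joint generation [2, 11]. Maintain lists $\mathcal X\subseteq\mathcal F$ and $\mathcal Y\subseteq\mathcal I(\mathcal F)$, initially empty, and let $g$ be the function of Lemma 1(ii). Every member of $\mathcal X$ is a zero of $g$, and $g(0)\le k^*$.

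Apply Proposition 1. A returned vector lies above no member of $\mathcal X$ and below no member of $\mathcal Y$. If it is feasible, decrease it to a new member of $\mathcal F$. Otherwise, increase it to a new member of $\mathcal I(\mathcal F)$. After at most $k+k^*+1$ calls we obtain a partition in which every box lies above a member of $\mathcal X$ or below a member of $\mathcal Y$. The former boxes are feasible and the latter are infeasible. □

### Every shape is universal

**Proof of Proposition 2.** Merge adjacent gates of the same type, so that gates alternate and each has at least two children. This does not change $P_\phi$.

Say that a Boolean function has *order $d$* if it is presented as
$$C_0\vee E_1\vee\dots\vee E_d,$$
where $C_0$ is a monotone clause, possibly empty, and each $E_j$ is a monotone CNF with $r$ clauses. By distributivity, such a function is a conjunction of $r^d$ clauses, indexed by $[r]^d$. A CNF of empty clauses is false, so a function of order $d$ also has every larger order.

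For each subformula $\psi$ define an integer $d(\psi)$ by
$$d(\psi)=\begin{cases}\lfloor\log_r t_i\rfloor&\text{if $\psi$ is the $i$th atom},\\[2pt] \sum_j d(\psi_j)&\text{if }\psi=\bigvee_j\psi_j,\\[2pt] \big\lfloor\log_r\sum_j r^{d(\psi_j)}\big\rfloor&\text{if }\psi=\bigwedge_j\psi_j.\end{cases}$$
We claim that every function of order $d(\psi)$ can be obtained from $\psi$ by substituting a CNF with $t_i$ clauses for the $i$th atom. The proof is by induction on $\psi$.

For an atom, expand the function into $r^{d(\psi)}\le t_i$ clauses, and repeat clauses as needed.

For a disjunction, distribute the CNFs $E_j$ among the children, giving $d(\psi_j)$ of them to $\psi_j$, and give $C_0$ to the first child.

For a conjunction, put $d=d(\psi)$ and $d_j=d(\psi_j)$, and number the children so that $d\ge d_1\ge d_2\ge\cdots$. Arrange the $r^d$ clauses of the function around a cycle, in the lexicographic order of their indices. Starting from the first clause, give the children consecutive runs of lengths $r^{d_1},r^{d_2},\dots$. The runs cover all clauses, because $\sum_jr^{d_j}\ge r^d$. The length $r^{d_j}$ divides $r^d$ and all earlier lengths. Hence the $j$th run consists of all clauses whose first $d-d_j$ indices have prescribed values. Its conjunction is a function of order $d_j$, which $\psi_j$ can express by induction. This proves the claim.

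It remains to show that $d(\phi)\ge D$. Let $P'_\psi$ be the value of $P_\psi$ at $(t_1/r^3,\dots,t_m/r^3)$. We prove by induction that
$$r^{d(\psi)}\ge\begin{cases}r^2P'_\psi&\text{if $\psi$ is an atom or a disjunction},\\ rP'_\psi&\text{if $\psi$ is a conjunction}.\end{cases}$$
For an atom, $r^{d(\psi)}\ge t_i/r=r^2P'_\psi$. For a disjunction, $r^{d(\psi)}\ge\prod_j(rP'_{\psi_j})\ge r^2P'_\psi$, since there are at least two children. The children of a conjunction are atoms or disjunctions, so in that case $r^{d(\psi)}\ge r^{-1}\sum_jr^2P'_{\psi_j}=rP'_\psi$.

Since $t_i/r^3\ge\sqrt{t_i}$, and since the square root is multiplicative and subadditive,
$$r^{d(\phi)}\ge P_\phi(\sqrt{t_1},\dots,\sqrt{t_m})\ge\sqrt T .$$
Thus the integer $d(\phi)$ is at least $D$.

Finally, $r^{d(\psi)}\le P_\psi(t_1,\dots,t_m)\le T$ for every $\psi$, and $\sum_it_i\le T$ because all $t_i\ge2$. So the construction takes time polynomial in $n$ and $T$. □

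### Hiding a conjunction in a read-once formula

Let $R$ be a read-once $\vee,\wedge$-formula with leaves $1,\dots,L$. Let $\Gamma=(V,E)$ be a graph with $1\le|E|\le L$. Assign an edge $\{i(\nu),j(\nu)\}$ to each leaf $\nu$, using every edge at least once. Define $H(x,z)$ by substituting
$$z_\nu\wedge\big(x_{i(\nu)}\vee x_{j(\nu)}\big) \tag{6}$$
for leaf $\nu$ of $R$, where $x\in\{0,1\}^V$ and $z\in\{0,1\}^L$.

Let $Z(\xi,\zeta)$ be the probability that $H=1$ when all variables are independent, each $x_i$ equals $1$ with probability $\xi$, and each $z_\nu$ equals $1$ with probability $\zeta$. This is a polynomial in $\xi$ and $\zeta$.

**Lemma 3** *The coefficient of $\zeta^L$ in $Z(\xi,\zeta)$ is*
$$\pm\sum_{A}\xi^{|A|}(1-\xi)^{|V|-|A|},$$
*where $A$ ranges over the vertex covers of $\Gamma$. In particular, the lowest power of $\xi$ in this coefficient is the minimum size of a vertex cover.*

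**Proof.** Let $\widetilde R$ be the multilinear polynomial that agrees with $R$ on $\{0,1\}^L$. For formulae on disjoint sets of leaves, conjunction gives $\widetilde R_1\widetilde R_2$ and disjunction gives $\widetilde R_1+\widetilde R_2-\widetilde R_1\widetilde R_2$. By induction, the product of all $L$ variables has coefficient $\pm1$ in $\widetilde R$.

Fix $x$, and let $\chi_\nu\in\{0,1\}$ be the value of $x_{i(\nu)}\vee x_{j(\nu)}$. Conditionally on $x$, the leaves are independent, and leaf $\nu$ is true with probability $\zeta\chi_\nu$. So $H=1$ with conditional probability $\widetilde R(\zeta\chi_1,\dots,\zeta\chi_L)$. The coefficient of $\zeta^L$ in this expression is $\pm\prod_\nu\chi_\nu$, with a sign that does not depend on $x$. The product equals $1$ exactly when the support of $x$ is a vertex cover. Averaging over $x$ proves the lemma. □

We use the formulae of Gurvich and Khachiyan [10], up to the choice of the initial formula. Let $Q_0$ be a single leaf, and let
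$$Q_{h+1}=(Q_h\wedge Q_h)\vee(Q_h\wedge Q_h),$$
with the four copies on disjoint sets of leaves. For $s=2^h$, the formula $Q_h$ has $s^2$ leaves.

**Lemma 4** *Take the conjunction of $\ell$ copies of $Q_h$, and substitute an expression (6) for every leaf. Then replace every variable by a conjunction of at most $J$ variables. The resulting function has a monotone DNF with at most $4^{s\ell}$ terms and a monotone CNF with at most $\ell(8J^2)^s$ clauses. Both can be computed in time polynomial in these bounds.*

**Proof.** Each leaf has a DNF with $a_0=2$ terms and a CNF with at most $b_0=2J^2$ clauses. Expanding by distributivity gives, for $Q_h$, a DNF with at most $a_h$ terms and a CNF with at most $b_h$ clauses, where $a_{h+1}=2a_h^2$ and $b_{h+1}=(2b_h)^2$. These expansions remain valid when leaves share variables. Solving the recurrences gives $2a_h=4^s$ and $4b_h=(8J^2)^s$. For the conjunction of $\ell$ copies, the numbers of terms multiply and the numbers of clauses add. □

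### The lower bound

ETH asserts that, for some $\gamma_0>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\gamma_0n})$. By the sparsification lemma [12] and the standard linear-size reduction to Vertex Cover, it has the following consequence:

$(*)$ *There is a $\gamma>0$ such that no deterministic algorithm computes the minimum size of a vertex cover in time $O(2^{\gamma M})$ for all graphs with $M$ edges and no isolated vertices.*

To work with a single fixed probability $p$, we use the block interpolation technique of Curticapean [5].

**Proof of Theorem 2.** Choose an integer $J\ge2$ with $96(\log J)/(J-1)\le\gamma/4$, and put
$$\rho=1+\lceil2\log(8J^2)\rceil,\qquad C=6\rho,\qquad \varepsilon=\frac{\gamma}{256\rho}.$$
Suppose that an algorithm as in the theorem exists for some $C$-admissible sequence and some $p$. We derive a contradiction to $(*)$. Let $\Gamma=(V,E)$ have $M$ edges and no isolated vertices, where $M$ is large.

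*Choice of the shape.* Put $\Lambda(K)=K\log T_K$. Fix $K_0\ge2$ such that (a)–(c) hold for all $K\ge K_0$. Let $K\ge K_0$ be the least integer with $\Lambda(K)\ge16\rho M$. Since $\Lambda(K)\le K^2$, the integer $K$ tends to infinity with $M$. By (b), $\Lambda(K)\le4\Lambda(K-1)$, and therefore
$$16\rho M\le\Lambda(K)\le64\rho M. \tag{7}$$
By (a), $\Lambda(K)\ge CK\log K$, so $K=o(M)$. By (c), we can find $K$ and the $K$th shape in time $2^{o(M)}$. Write $T=T_K$.

*Choice of the formula.* Let $s=2^h$ satisfy $\log K\le s<2\log K$, and put
$$\ell=\Big\lfloor\frac K{4s}\Big\rfloor,\qquad r=K^\rho,\qquad D=\Big\lceil\frac{\log T}{2\log r}\Big\rceil .$$
By (a), all right-hand sides are at least $r^6$. In particular $T\ge r^6$, and so $D\le\log T/\log r$.

Let $R$ be the disjunction of $D$ formulae, each a conjunction of $\ell$ copies of $Q_h$, all on disjoint sets of leaves. It has $L=D\ell s^2$ leaves. For large $K$ we have $\frac18K\log K\le\ell s^2\le\frac12K\log K$. Consequently $\Lambda(K)/(16\rho)\le L\le\Lambda(K)/(2\rho)$, and (7) gives
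$$M\le L\le32M .$$
Form $H(x,z)$ from $R$ and $\Gamma$ as in (6). It has $|V|+L\le3L\le96M$ variables.

*Interpolation.* Divide the variables $x_i$, and separately the variables $z_\nu$, into groups of at most $J-1$ variables. We use $w\le96M/(J-1)+2$ groups in total, so that
$$J^w=O(2^{\gamma M/4}).$$
Let $Z^*(\eta_1,\dots,\eta_w)$ be the probability that $H=1$ when each variable in the $i$th group equals $1$ with probability $\eta_i$, independently. This polynomial has degree at most $J-1$ in each $\eta_i$.

For $\mathbf j=(j_1,\dots,j_w)\in[J]^w$, obtain $H_{\mathbf j}$ from $H$ by replacing each variable in the $i$th group by a conjunction of $j_i$ new variables of its own. The reliability of $H_{\mathbf j}$ at $p$ is $Z^*(p^{j_1},\dots,p^{j_w})$.

The numbers $p,p^2,\dots,p^J$ are distinct, so these $J^w$ reliabilities determine $Z^*$. Interpolating in one variable at a time recovers its coefficients in time $J^w\,\mathrm{poly}(M)$. Setting $\eta_i=\xi$ for the $x$-groups and $\eta_i=\zeta$ for the $z$-groups gives $Z(\xi,\zeta)$. By Lemma 3, this gives the minimum size of a vertex cover of $\Gamma$.

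*The systems $H_{\mathbf j}$ are valid inputs.* By Lemma 4, each of the $D$ disjuncts of $H_{\mathbf j}$ has a CNF with at most $\ell(8J^2)^s\le K^\rho=r$ clauses. Repeat clauses to make their number exactly $r$. Proposition 2 then expresses $H_{\mathbf j}$ as a system of coverage inequalities with the $K$th shape.

By Lemma 4 again, $H_{\mathbf j}$ has a DNF with at most $D\,4^{s\ell}\le K2^{K/2}\le2^K$ terms. By distributivity, it has a CNF with at most $r^D\le T$ clauses. The inclusion-minimal terms give $\mathcal F$, and the complements of the inclusion-minimal clauses give $\mathcal I(\mathcal F)$. Hence $k\le2^K$ and $k^*\le T$. The number of variables is at most $3LJ=O(K^2)$, which is at most $K^3$ for large $K$. The system and both lists can be constructed in time $2^{O(K)}=2^{o(M)}$.

*Running time.* By (7), the assumed algorithm computes the reliability of each $H_{\mathbf j}$ in time $O(2^{\varepsilon\Lambda(K)})=O(2^{\gamma M/4})$. The whole computation therefore takes time $2^{\gamma M/2+o(M)}$, contradicting $(*)$. □

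**Proof of Theorem 3(ii).** Let the $K$th shape be a single atom with right-hand side $2^K$. This sequence is $C$-admissible. The systems in Theorem 2 then have $n\le K^3$ and $N\le2^{K+1}$. For $\varepsilon'=\varepsilon/2$, a running time of $\mathrm{poly}(n,N)\,N^{\varepsilon'\log N}$ would be $O(2^{\varepsilon K^2})$, which Theorem 2 excludes. □

## 4 Applications

All lower bounds in this section assume ETH. Upper bounds omit factors polynomial in the input size.

**Reliability.** Consider a network on $q\ge3$ vertices with $n$ relays. Each relay controls a set of edges, and the relays fail independently. The rank, in the graphic matroid, of the edges controlled by the working relays is a polymatroid function. The network is connected exactly when this rank is $q-1$. By Theorem 1, the probability of connectivity can be computed in time $k^{O(\log q)}$, where $k$ is the number of minimal connecting sets of relays.

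A coverage inequality of size $t$ is such a network on a path with $t$ edges: relay $j$ controls the edges whose clauses contain $x_j$. By Theorem 2, the exponent $\log q$ is therefore optimal up to a constant factor, even for paths, identical failure probabilities, and given lists of minimal path sets and cut sets. So the polynomial bound of [17] for two-terminal networks does not extend to relays that control several edges.

If the network is declared operational according to a formula $\phi$ in the connectivity of regions $R_1,\dots,R_m$, as in [3], then Theorem 1 applies with $t_i=|R_i|-1$.

**Disjunctive programming.** Let $A_1,\dots,A_d$ be non-negative integer matrices, and let $b^1,\dots,b^d$ be non-negative integer vectors with $\|b^i\|_1\ge2$. By Theorem 1, the points of $\mathcal C$ that satisfy
$$\bigvee_{i=1}^d\,(A_ix\ge b^i)$$
can be counted in time $k^{O(\sum_i\log\|b^i\|_1)}$. In the range of Theorem 2 this exponent is optimal up to a constant factor, already for $0,1$-matrices, all-one right-hand sides and binary variables. For such systems, the number of rows enters the exponent logarithmically and the number of disjuncts enters it linearly.

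**Data mining.** Let $\mathcal D$ be a binary database with at least two rows. The number of rows that do not contain a given set of items is a polymatroid function, so the infrequent sets are the solutions of one polymatroid inequality. Hence the frequent sets can be counted in time $k^{O(\log|\mathcal D|)}$, where $k$ is the number of minimal infrequent sets.

Conversely, take the maximal infeasible vectors of a binary monotone system as the rows of $\mathcal D$, with frequency threshold $1$. The frequent sets are then exactly the infeasible vectors. By Theorem 3, counting frequent sets has complexity $N^{\Theta(\log N)}$ when all $N$ maximal frequent and minimal infrequent sets are known.

**Matroid intersections.** A set is independent in a matroid if and only if its complement spans the dual matroid. The common independent sets of $m$ matroids on a ground set $V$ therefore correspond to the solutions of a conjunction of $m$ polymatroid inequalities, each with right-hand side at most $|V|$; see [3, 4]. By Theorem 1, they can be counted with independence oracles in time $k^{O(\log(2m|V|))}$, where $k$ is the number of maximal common independent sets.

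**Voting.** The Banzhaf value of a player in a simple game is the difference of two reliabilities. Conversely, if a veto player is added to a game, the number of his swings equals the number of winning coalitions of the original game. This adds at most one member to the two lists. By Theorem 3, computing Banzhaf values from the $N$ minimal winning and maximal losing coalitions has complexity $N^{\Theta(\log N)}$.

## References

[1] M. O. Ball and J. S. Provan, Disjoint products and efficient computation of reliability, *Operations Research* 36 (1988) pp. 703–715.

[2] J. C. Bioch and T. Ibaraki, Complexity of identification and dualization of positive Boolean functions, *Information and Computation* 123 (1995) pp. 50–63.

[3] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Generating all minimal integral solutions to AND-OR systems of monotone inequalities: Conjunctions are easier than disjunctions, DIMACS Technical Report 2005-12.

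[4] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, An inequality for polymatroid functions and its applications, *Discrete Applied Mathematics* 131 (2003) pp. 255–281.

[5] R. Curticapean, Block interpolation: A framework for tight exponential-time counting complexity, *Information and Computation* 261 (2018) pp. 265–280.

[6] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, *Information and Computation* 82 (1989) pp. 231–246.

[7] K. Elbassioni, Unconditional lower bounds for the Fredman–Khachiyan (and other) algorithms for monotone Boolean duality testing, arXiv:2610.34474 (2026).

[8] K. Elbassioni, R. Gajjala and S. Ray, Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633 (2026).

[9] M. L. Fredman and L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, *Journal of Algorithms* 21 (1996) pp. 618–628.

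[10] V. Gurvich and L. Khachiyan, On the frequency of the most frequently occurring variable in dual monotone DNFs, *Discrete Mathematics* 169 (1997) pp. 245–248.

[11] V. Gurvich and L. Khachiyan, On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions, *Discrete Applied Mathematics* 96–97 (1999) pp. 363–373.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001) pp. 512–530.

[13] S. Jukna, A. Razborov, P. Savický and I. Wegener, On P versus NP ∩ co-NP for decision trees and read-once branching programs, *Computational Complexity* 8 (1999) pp. 357–370.

[14] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473 (2026).

[15] E. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM Journal on Computing* 9 (1980) pp. 558–565.

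[16] J. S. Provan and M. O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, *SIAM Journal on Computing* 12 (1983) pp. 777–788.

[17] J. S. Provan and M. O. Ball, Computing network reliability in time polynomial in the number of cuts, *Operations Research* 32 (1984) pp. 516–526.

[18] P. Raghavan, Probabilistic construction of deterministic algorithms: Approximating packing integer programs, *Journal of Computer and System Sciences* 37 (1988) pp. 130–143.

[19] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* 2 (1982) pp. 385–393.
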